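\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Square-Root Rates of Differentially Private\\ Weakly Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples an $(\epsilon,\delta)$-differentially private algorithm needs to find a near-stationary point of a population risk when the loss is Lipschitz and weakly convex, but not smooth. With $n$ samples in dimension $d$, the known private rate is $\tilde O(n^{-1/4}+(\frac{\sqrt d}{n\epsilon})^{1/3})$. We give a polynomial-time algorithm with rate $\tilde O(n^{-1/4}+(\frac{\sqrt d}{n\epsilon})^{1/2})$. For constant $\epsilon$, it retains the non-private rate $n^{-1/4}$ up to $d=O(n)$, where the earlier method required $d=O(\sqrt n)$. We also prove that, in high dimension, the new privacy term is optimal among first-order methods with private iterates. The lower bound holds even for the empirical risk, so the exponent $2/3$ that these methods attain for smooth losses does not extend to weakly convex ones. Our main tool is a private oracle that answers $T$ adaptive population gradient queries, with negligible bias and polylogarithmic variance, from $\tilde O(T+\sqrt{Td}/\epsilon)$ samples.
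\end{abstract}

\section{Introduction}
Many losses in machine learning are neither convex nor smooth, but become convex once a quadratic is added. Such losses are called weakly convex. They include every composition of a Lipschitz convex function with a smooth map, for instance the hinge or absolute loss of a smooth model, and every maximum of uniformly smooth functions. Progress on these problems is measured by the gradient of the Moreau envelope, and the stochastic subgradient method reduces it at the rate $O(n^{-1/4})$ \citep{dd19}. When the samples are sensitive, one would like to keep this rate under Differential Privacy (DP) \citep{dmns06}.

\citet{bgm21} gave the first private method for this problem, with rate $\tilde O(n^{-1/4}+(\frac{\sqrt d}{n\epsilon})^{1/3})$. To our knowledge, it has remained open whether the exponent $1/3$ is necessary. There are three difficulties. First, a method that spends a fresh batch on each proximal step pays the full price of privacy in each batch, and this is what produces the exponent $1/3$. Second, a method that reuses its data must generalize. The stability arguments of the convex case \citep{bftt19} are unavailable, and uniform convergence \citep{dd22} costs $\tilde O(\sqrt{d/n})$, which is vacuous when $d\ge n$. Privacy itself implies generalization \citep{dfhprr15,bnsssu16}, but error $\gamma$ requires $\epsilon\approx\gamma$, which leads back to the exponent $1/3$. Third, the right target is unclear. For smooth losses, variance reduction attains the exponent $2/3$ on the empirical risk \citep{abggmu23,tc22,ms23}, and the lower bound inherited from the convex case has exponent $1$.

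We show that the exponent can be improved to $1/2$, and that methods with private iterates cannot improve it further. Taking the Lipschitz constant, the weak convexity parameter and the initial gap to be $1$, our contributions are the following.
\begin{enumerate}
\item We give a polynomial-time $(\epsilon,\delta)$-DP algorithm that finds a $\gamma$-stationary point of the population risk from
\[
n=\tilde O\Big(\frac1{\gamma^4}+\frac{\sqrt d}{\epsilon\gamma^2}\Big)
\]
samples (Theorem~\ref{thm:main}). The privacy term is smaller than that of \citet{bgm21} by a factor $1/\gamma$. For example, when $d=n$ and $\epsilon=1$, the error drops from $\tilde O(n^{-1/6})$ to $\tilde O(n^{-1/4})$.

\item We prove that $n=\Omega(\frac{\sqrt d}{\epsilon\gamma^2})$ is necessary, when $d=\tilde\Omega(\gamma^{-2})$, for every first-order method whose query points are differentially private (Theorem~\ref{thm:lower}). This holds for both the population and the empirical risk. The method may evaluate all records at every query point and process the results in any way.

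\item The algorithm rests on a general private gradient oracle, PoolProject (Theorem~\ref{thm:oracle}), which assumes only that gradients are bounded. As a second application, it finds Goldstein stationary points of arbitrary Lipschitz losses with a privacy term proportional to $\sqrt d$ (Corollary~\ref{cor:gold}).
\end{enumerate}

\section{Related Work}
\paragraph{DP Nonconvex Optimization.} For smooth losses, \citet{abggmu23} obtain the rate $\tilde O((\frac{\sqrt d}{n\epsilon})^{2/3})$ for the empirical risk and $\tilde O(n^{-1/3}+(\frac{\sqrt d}{n\epsilon})^{1/2})$ for the population risk. \citet{xtdfw26} report the same rates for second-order stationarity in smooth minimax problems. These methods use the fact that the gradient of one record changes little between nearby iterates, which fails without smoothness. For general Lipschitz losses, \citet{ztc24} and \citet{klt25} study the weaker notion of Goldstein stationarity. The work closest to ours is \citet{bgm21}, discussed above.

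\paragraph{Private Query Release.} Our oracle uses three known ideas. The first is to project a noisy answer onto a convex set of small Gaussian width \citep{ntz13}. The second is to fit private answers by reweighting an auxiliary sample \citep{lvsuw21}. The third is multilevel Monte Carlo debiasing \citep{bg15,acjjs21}. In \citet{lvsuw21} the auxiliary sample is public. Ours is private, and the queries depend on it. We handle this with a leave-one-out argument in the style of \citet{dfhprr15} and \citet{bnsssu16}, whose conclusion has no additive error of order $\epsilon$.

\paragraph{Lower Bounds.} Our hard instance is a chain of hidden directions, as in \citet{cdhs20}, combined with fingerprinting \citep{buv14} in its score form \citep{cwz23}. \citet{mn25} study the related model of private oracles, and bound the gradient complexity of convex optimization in it. We bound the sample complexity. The main new difficulty is to make every individual loss weakly convex while its gradient is almost pure noise.

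\section{Preliminaries}
Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. Norms are Euclidean, $\Pi_{\cK}$ is the projection onto a closed convex set $\cK$, and $a_\pm=\max\{\pm a,0\}$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and $1/\delta$.

\subsection{Differential Privacy}
\begin{definition}[\citealp{dmns06}]
Two datasets are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Prob(\mathcal A(S)\in E)\le e^\epsilon\,\Prob(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}
Integrating over level sets shows that, for every function $Y$ with values in $[0,B]$,
\begin{equation}\label{eq:dp}
\E Y(\mathcal A(S))\le e^\epsilon\,\E Y(\mathcal A(S'))+\delta B .
\end{equation}

\begin{lemma}[\citealp{bs16}]\label{lem:gauss}
Consider an adaptive sequence of releases in which the $j$-th adds $\cN(0,\sigma_j^2I)$ to a statistic of $\ell_2$-sensitivity at most $s_j$, with $s_j,\sigma_j$ fixed in advance. The sequence is $(\epsilon,\delta)$-DP if
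\[
\sum_j\frac{s_j^2}{2\sigma_j^2}\le\omega(\epsilon,\delta):=\frac{\epsilon^2}{16\log(1/\delta)} .
\]
\end{lemma}

\subsection{Weakly Convex Optimization}
Let $\cW\subseteq\R^d$ be closed and convex, let $f:\cW\times\mathcal Z\to\R$ be a loss, and let $S=(z_1,\dots,z_n)\sim P^n$. The population and empirical risks are
\[
F_P(w)=\E_{z\sim P}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i).
\]

\begin{assumption}\label{as:wc}
There is a measurable subgradient map $g(w;z)$ with $\|g(w;z)\|\le G$ such that, for all $w,w'\in\cW$ and $z\in\mathcal Z$,
\[
f(w';z)\ge f(w;z)+\ip{g(w;z)}{w'-w}-\tfrac\rho2\|w'-w\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:gap}
The risk $F$ under consideration satisfies $F(w_1)-\inf_{\cW}F\le\Delta$ at a given point $w_1\in\cW$.
\end{assumption}

Under Assumption~\ref{as:wc}, both risks are $G$-Lipschitz, and they become convex after adding $\frac\rho2\|\cdot\|^2$.

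\begin{definition}
Let $\hat w=\arg\min_{y\in\cW}\{F(y)+\rho\|y-w\|^2\}$ and $\cG_F(w)=2\rho(w-\hat w)$. A point $w$ is $\gamma$-stationary for $F$ if $\|\cG_F(w)\|\le\gamma$.
\end{definition}

The vector $\cG_F(w)$ is the gradient of the Moreau envelope. It belongs to $\partial F(\hat w)+N_{\cW}(\hat w)$, where $N_{\cW}$ is the normal cone. We use the analysis of \citet{dd19} in the following form, which allows a bias. A proof is included in the appendix.

\begin{lemma}\label{lem:sgd}
Let $F$ be $F_P$, or $F_S$ for a fixed $S$, and let $g_F(w)$ be the corresponding mean of $g(w;z)$. Suppose Assumptions~\ref{as:wc} and~\ref{as:gap} hold. Let $w_{t+1}=\Pi_{\cW}(w_t-\eta g_t)$, where $w_t$ is $\cF_t$-measurable and
\[
\E\|g_t\|^2\le VG^2,\qquad \E\big\|\E[g_t\mid\cF_t]-g_F(w_t)\big\|^2\le\beta^2G^2 .
\]
If $\eta=\sqrt{\Delta/(\rho VG^2T)}$, then $\frac1T\sum_{t=1}^T\E\|\cG_F(w_t)\|^2\le 8G\sqrt{\rho\Delta V/T}+4\beta^2G^2$.
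\end{lemma}

\section{A First Look at the Problem}
\subsection{An Empirical Upper Bound via Noisy Subgradients}
For the empirical risk, the exponent $1/2$ follows from standard tools. We record this as a baseline.

\begin{theorem}\label{thm:erm}
Suppose Assumptions~\ref{as:wc} and~\ref{as:gap} hold for $F_S$, and $T=\lfloor\omega(\epsilon,\delta)n^2/(2d)\rfloor\ge1$. Run the iteration of Lemma~\ref{lem:sgd} with $V=2$ and $g_t=\frac1n\sum_ig(w_t;z_i)+\cN(0,\frac{G^2}dI)$. The iterates are jointly $(\epsilon,\delta)$-DP, and a uniformly chosen iterate satisfies
\[
\E\|\cG_{F_S}(w^{\rm priv})\|=O\Big((\rho\Delta)^{1/4}\Big(\frac{G\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)^{1/2}\Big).
\]
\end{theorem}

This leaves two questions: whether a more refined gradient method does better, and whether the same exponent is possible for the population risk. We take them in this order.

\subsection{A Lower Bound for Methods with Private Iterates}
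\begin{definition}\label{def:iter}
A $Q$-query first-order method is given $\cW$ and the dataset, and accesses the loss as follows. It adaptively chooses $w_1,\dots,w_Q\in\cW$, and after choosing $w_t$ it receives $f(w_t;z_i)$ and $g(w_t;z_i)$ for all $i$. Its output is $w_Q$. It has \emph{$(\epsilon,\delta)$-private iterates} if $(w_1,\dots,w_Q)$ is $(\epsilon,\delta)$-DP for every loss satisfying Assumption~\ref{as:wc}.
\end{definition}

The internal state of the method need not be private, and its computation is unrestricted. The class contains noisy subgradient descent, private variance-reduced methods analyzed by composition, and our Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds with $G=\rho=\Delta=1$. Let $\gamma\le c$, $d\ge C\gamma^{-2}\log\frac{2Q}{\gamma\epsilon}$ and $\delta\le\epsilon/d$. Suppose a $Q$-query method has $(\epsilon,\delta)$-private iterates and guarantees $\E\|\cG_{F_P}(w_Q)\|\le\gamma$ on every instance satisfying Assumptions~\ref{as:wc} and~\ref{as:gap}. Then
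\[
n\ge\frac{c\sqrt d}{\epsilon\gamma^2}.
\]
The same holds with $F_S$ in place of $F_P$, provided $n\ge C\gamma^{-2}$.
\end{theorem}

\noindent\textbf{Technical Overview.} We force the method to solve $K\asymp\gamma^{-2}$ mean estimation problems, each in dimension about $d$ and with signal $\gamma$. Every record takes part in all of them, so together they cost $\sqrt{Kd}/(\epsilon\gamma)$ samples.

Adding noise to the usual chain does not achieve this, for two reasons. Multiplying a large noise term by a switch creates large negative curvature. Also, a query can be $\sqrt K$ times longer than one link of the chain, so a very poor estimate is enough to uncover the next link. To avoid the first problem, we \emph{add} the switches to the noisy linear terms and take a maximum, which preserves weak convexity. To avoid the second, we use two variables. A long vector $x$ stores the progress along the chain. A short vector $u$, reused at every stage, must align with the current mean before the next direction for $x$ is revealed.

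\begin{remark}
Theorem~\ref{thm:lower} does not cover algorithms that keep non-private iterates and protect only the output. It also concerns only the privacy term. We do not claim that the non-private term $\gamma^{-4}$ is optimal.
\end{remark}

\section{Improved Population Rate via PoolProject}
We now seek private estimates of \emph{population} subgradients at the cost paid for empirical ones in Theorem~\ref{thm:erm}. We consider a general setting. An analyst asks queries $q_t:\mathcal Z\to\R^d$ with $\|q_t(z)\|\le1$, each chosen from the earlier answers and the analyst's own coins. The goal is to estimate $\mu(q_t)=\E_{z\sim P}q_t(z)$.

\medskip\noindent\textbf{Main Idea:} Split the data into a \emph{pool} $z_1,\dots,z_m$, used for every query, and a \emph{reserve}, whose records are used once. A small batch from the reserve gives an unbiased estimate, but the noise that protects it has norm proportional to $\sqrt d$. The pool needs much less noise, but its mean may be biased by order $\epsilon$, since the query depends on it. We therefore use the pool only to define the set
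\begin{equation}\label{eq:K}
\cK(q)=\Big\{\frac1m\sum_{i=1}^m\alpha_iq(z_i):\ \alpha_i\in[e^{-\epsilon},e^\epsilon]\Big\},
\end{equation}
and project the noisy reserve estimate onto it.

Three properties make this work. Privacy distorts expectations of nonnegative quantities by factors $e^{\pm\epsilon}$, which the weights can undo, so $\cK(q)$ comes within $O(1/\sqrt m)$ of $\mu(q)$. The Gaussian width of $\cK(q)$ is at most $\epsilon$, so the projection removes both the factor $\sqrt d$ and the factor $1/\epsilon$ from the error. Finally, replacing one pool record moves the projection by $O(1/m)$.

\medskip\noindent\textbf{Algorithm Layout:} Algorithm~\ref{alg:est} has squared error $\tilde O(1/b)$. Its use of the reserve and its privacy cost to the pool are both proportional to $b$. Algorithm~\ref{alg:oracle} calls it at a random accuracy level, so that the bias is that of $b\approx T$ while the average cost is logarithmic. For $T$ queries we set
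\begin{equation}\label{eq:par}
\begin{gathered}
\delta_0=\min\{\delta,\tfrac1{3T}\},\qquad \ell=\log\tfrac1{\delta_0},\qquad \omega=\omega(\epsilon,\delta_0),\qquad \sigma=\sqrt{2/\omega},\\
L=\lfloor\log_2T\rfloor,\qquad W=13T(L+1),\qquad m=\big\lceil\max\{T,\sqrt{18Wd/\omega}\}\big\rceil .
\end{gathered}
\end{equation}
The pool has $m$ records and the reserve has $W$.

\begin{algorithm}[htb]
\caption{Estimate$(q,b)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Let $\bar y$ be the mean of $q$ over the next $b$ unused reserve records.
\STATE $y=\bar y+\xi$, where $\xi\sim\cN(0,\frac{\sigma^2}{b^2}I)$.
\RETURN $\Pi_{\cK(q)}(y)+\xi'$, where $\xi'\sim\cN(0,\frac1{bd}I)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{PoolProject$(q)$}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE If more than $10T(L+1)$ reserve records have been used, return $0$.
\STATE Draw $J\ge1$ with $\Prob(J=j)=2^{-j}$, and set $v=\text{Estimate}(q,1)$.
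\STATE If $J>L$, return $v$.
\RETURN $v+2^J\big(\text{Estimate}(q,2^J)-\text{Estimate}(q,2^{J-1})\big)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Private Subgradient Method with PoolProject}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $g_t=G\cdot\text{PoolProject}\big(g(w_t;\cdot)/G\big)$ and $w_{t+1}=\Pi_{\cW}(w_t-\eta g_t)$.
\ENDFOR
\RETURN $w^{\rm priv}$, chosen uniformly from $w_1,\dots,w_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
With the parameters \eqref{eq:par}, PoolProject uses $m+W=\tilde O(T+\sqrt{Td}/\epsilon)$ records. For every analyst, the sequence of queries $q_t$ and answers $A_t$, $t\le T$, is $(\epsilon,\delta_0)$-DP. Suppose the records are i.i.d.\ from $P$, and let $\cF_t$ be generated by the pool and everything that happens up to the choice of $q_t$. Then
\[
\E\|A_t\|^2\le V:=300\sqrt\ell\,(L+1),\qquad
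\E\big\|\E[A_t\mid\cF_t]-\mu(q_t)\big\|^2\le\beta^2:=\frac{82\sqrt\ell}{T}.
\]
\end{theorem}

Combining this with Lemma~\ref{lem:sgd} gives our main upper bound.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:wc} and~\ref{as:gap} hold for $F_P$, and let $0<\gamma\le G$. For a suitable $T=\tilde O(G^2\rho\Delta/\gamma^4+G^2/\gamma^2)$ and $\eta$ as in Lemma~\ref{lem:sgd}, Algorithm~\ref{alg:main} has $(\epsilon,\delta)$-private iterates and satisfies $\E\|\cG_{F_P}(w^{\rm priv})\|\le\gamma$, using
\[
n=\tilde O\left(\frac{G^2\rho\Delta}{\gamma^4}+\frac{G^2}{\gamma^2}+\frac{\sqrt d}{\epsilon}\Big(\frac{G\sqrt{\rho\Delta}}{\gamma^2}+\frac G\gamma\Big)\right)
\]
samples. For $G=\rho=\Delta=1$, this is the rate $\tilde O\big(n^{-1/4}+(\frac{\sqrt d}{n\epsilon})^{1/2}\big)$.
\end{theorem}

Each projection onto $\cK(q)$ is a box-constrained least-squares problem. Hence the algorithm runs in polynomial time, given subgradients and projections onto $\cW$. By Theorem~\ref{thm:lower}, its sample complexity is optimal up to logarithms among polynomial-query methods with private iterates, whenever $d=\tilde\Omega(\gamma^{-2}+\epsilon^2\gamma^{-4})$ and $\delta\le\epsilon/d$. For constant $\epsilon$, this is the range $d=\tilde\Omega(n)$. In the remaining range it matches the rate of the non-private subgradient method.

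Theorem~\ref{thm:oracle} does not use weak convexity, so it can drive other methods too. For a Lipschitz $F$, let $\partial_rF(w)$ be the closed convex hull of the gradients of $F$ at points of differentiability within distance $r$ of $w$. This set is contained in the Goldstein subdifferential. The method of \citet{cmo23} gives the following.

\begin{corollary}\label{cor:gold}
Let each $f(\cdot;z)$ be $1$-Lipschitz on $\R^d$, let $\Delta=1$, and let $r,\gamma\in(0,1)$. There is an $(\epsilon,\delta)$-DP algorithm with $\E\operatorname{dist}(0,\partial_rF_P(w^{\rm priv}))\le\gamma$ that uses $\tilde O\big(\frac1{r\gamma^3}+\frac{\sqrt d}{\epsilon r^{1/2}\gamma^{3/2}}\big)$ samples.
\end{corollary}

For comparison, the multi-pass algorithm of \citet{klt25} uses $\tilde O\big(\frac d{\gamma^2}+\frac{d^{3/4}}{\epsilon r^{1/2}\gamma^{3/2}}\big)$ samples.

\section{Conclusions}
We reduced the privacy term in the sample complexity of weakly convex stochastic optimization from $\sqrt d/(\epsilon\gamma^3)$ to $\sqrt d/(\epsilon\gamma^2)$, and showed that this is optimal in high dimension for methods with private iterates. For these methods the population and empirical problems have the same privacy term, and the empirical problem is strictly harder than its smooth counterpart. It remains open whether an algorithm with non-private iterates can do better.

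\appendix
\section{Proofs of Theorems}

\subsection{Proofs of Lemma~\ref{lem:sgd} and Theorem~\ref{thm:erm}}
\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $\Psi(w)=\min_{y\in\cW}\{F(y)+\rho\|y-w\|^2\}$, $r_t=\hat w_t-w_t$ and $e_t=\E[g_t\mid\cF_t]-g_F(w_t)$. The function minimized by $\hat w_t$ is $\rho$-strongly convex, so $F(w_t)\ge F(\hat w_t)+\frac{3\rho}2\|r_t\|^2$. Assumption~\ref{as:wc} then gives $\ip{g_F(w_t)}{r_t}\le-\rho\|r_t\|^2$. Since projection is nonexpansive,
\[
\Psi(w_{t+1})\le F(\hat w_t)+\rho\|r_t+\eta g_t\|^2=\Psi(w_t)+2\rho\eta\ip{g_t}{r_t}+\rho\eta^2\|g_t\|^2 .
\]
Take expectations, and use $\ip{e_t}{r_t}\le\frac\rho2\|r_t\|^2+\frac1{2\rho}\|e_t\|^2$ and $\|\cG_F(w_t)\|=2\rho\|r_t\|$:
\[
\E\Psi(w_{t+1})\le\E\Psi(w_t)-\tfrac\eta4\E\|\cG_F(w_t)\|^2+\eta\beta^2G^2+\rho\eta^2VG^2 .
\]
Sum over $t$, use $\inf F\le\Psi\le F$, and substitute $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
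Each release has sensitivity $2G/n$ and variance $G^2/d$. The sum in Lemma~\ref{lem:gauss} is therefore $2Td/n^2\le\omega(\epsilon,\delta)$. For utility, apply Lemma~\ref{lem:sgd} with $V=2$ and $\beta=0$, followed by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We build the instance at a convenient scale and normalize it in Lemma~\ref{lem:gates}. Let $D=\lfloor d/2\rfloor$. If $d$ is odd, the last coordinate is constrained to be zero. Let
\[
K=\lfloor(96C_1\gamma)^{-2}\rfloor,
\]
where $C_1\ge1$ is the universal constant of Lemma~\ref{lem:reg}. By the choice of $c$ and $C$, we may assume that $K\ge2$ and that $D\ge C'K\log(2QK/\epsilon)$ for as large a universal constant $C'$ as we need. In the empirical case we may also assume $n\ge C'K$.

\paragraph{The distribution.} Put $\kappa=1/20$ and $s^2=K/D$. For $k\in[K]$, draw independently
\[
v_k\sim\cN(0,I_D/D),\qquad \nu_k\sim\cN(0,I_D/D),\qquad \zeta_k\sim\cN(0,\kappa^2I_D/D),
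\]
and let $\mu_k=\nu_k+\zeta_k$. A record is $z=(z^1,\dots,z^K)$, where $z^k=\mu_k+\xi^k$ with independent $\xi^k\sim\cN(0,s^2I_D)$. The noise vectors of record $i$ are written $\xi_i^k$.

Let $\mathcal E$ be the event that the matrices $[v_1\cdots v_K]$ and $[\nu_1\cdots\nu_K]$ have all singular values in $[0.9,1.1]$, and that $\|\zeta_k\|\le0.06$ for all $k$. On $\mathcal E$ we have $\|\mu_k\|\le1.16$. The singular values of a standard Gaussian $D\times K$ matrix lie within $\sqrt K+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$. Hence
\[
\Prob(\mathcal E^c)\le(2K+4)e^{-\Omega(D)}\le\min\{1/16,\epsilon/D\}.
\]

\paragraph{The loss.} Let $\cW=\{(x,u)\in\R^D\times\R^D:\|x\|\le12\sqrt K,\ \|u\|\le1\}$, with initial point $0$. Let $\varsigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Its derivative is Lipschitz, lies in $[0,3/2]$, and is at least $1$ on $[1/4,3/4]$. Define
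\[
\psi(a)=\varsigma\Big(\frac{a-1}4\Big),\quad \Phi(a)=\varsigma\Big(\frac{a+4}8\Big),\quad \chi(a)=\varsigma\Big(\frac{a-2}2\Big),\quad \pi(b)=\varsigma(4b-1).
\]
For $w=(x,u)$ write $a_k=\ip{v_k}x$, $b_k=\ip{\nu_k}u$ and $c_k=\chi(a_k)$, with $c_0=1$ and $c_{K+1}=0$. Let $[z^k]$ be the projection of $z^k$ onto the ball of radius $4\sqrt K$. Set
\begin{align*}
H(w)&=\sum_{k=1}^K\Big(\tfrac12(-1-a_k)_+^2-2200\,\psi(a_k)-\big(c_{k+1}+c_{k-1}\pi(b_k)\big)\Phi(a_k)\Big),\\
f(w;z)&=H(w)+240\max_{k\in[K]}\big\{3(c_{k-1}-c_k)-\ip{[z^k]}u\big\}.
\end{align*}
The subgradient $g(w;z)$ is obtained by differentiating $H$ and the first maximizing term. Let $F_0$ be the same function with $\mu_k$ in place of $[z^k]$. The loss depends on the vectors $v_k,\nu_k$, but not on the $\zeta_k$.

\begin{lemma}\label{lem:reg}
There is a universal $C_1\ge1$ such that, on $\mathcal E$, Assumption~\ref{as:wc} holds with $G=C_1\sqrt K$ and $\rho=C_1$, and $f(0;z)-\inf_{\cW}f(\cdot;z)\le C_1K$ for every $z$.
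\end{lemma}
\begin{proof}
The $k$-th summand of $H$ is a function of $(a_{k-1},a_k,a_{k+1},b_k)$ with an $O(1)$-Lipschitz gradient. Each variable appears in at most three summands, and the linear map $w\mapsto(a,b)$ has norm at most $1.1$. So $\nabla H$ is $O(1)$-Lipschitz. Since $\nabla H(0)=0$, we get $\|\nabla H\|=O(\sqrt K)$ on $\cW$.

Each term in the maximum has an $O(1)$-Lipschitz gradient of norm $O(\sqrt K)$, because the record enters only through a linear function of $u$. Bounding the maximum at $w'$ from below by the term that is active at $w$ gives Assumption~\ref{as:wc}. Finally, $f(0;z)=720$ and $f\ge-2202K-240(3+4\sqrt K)$.
\end{proof}

\begin{lemma}\label{lem:slope}
On $\mathcal E$, if $w\in\cW$ has $a_K<2$, then every vector in $\partial F_0(w)+N_{\cW}(w)$ has norm at least $1/12$.
\end{lemma}
\begin{proof}
A subgradient of $F_0$ corresponds to a probability vector $\lambda$ supported on the maximizing indices. Put $\lambda_{K+1}=0$. The $x$-part of the subgradient is $-h$, where $h=\sum_kp_kv_k$ and
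\[
p_k=(-1-a_k)_++2200\,\psi'(a_k)+\big(c_{k+1}+c_{k-1}\pi(b_k)\big)\Phi'(a_k)+\chi'(a_k)\,r_k,
\]
\[
r_k=\mathbf 1_{k>1}\Phi(a_{k-1})+\mathbf 1_{k<K}\pi(b_{k+1})\Phi(a_{k+1})+720(\lambda_k-\lambda_{k+1})\ge-720 .
\]
The derivative $\chi'$ vanishes outside $[2,4]$. On $[2,4]$ we have $\chi'\le3/4$ and $\psi'\ge1/4$. Consequently $p_k\ge0$ always, $p_k=0$ if $a_k\ge5$, and $p_k\ge1$ if $a_k\le-2$ or $a_k\in[2,4]$.

\emph{Case 1: some $p_k\ge1/8$.} Then $\|h\|\ge0.9\|p\|\ge0.9/8$. The $x$-part of a normal vector is zero if $\|x\|<12\sqrt K$, and otherwise equals $tx$ with $t\ge0$. In the latter case,
\[
\ip hx=\sum_kp_ka_k\le5\sqrt K\|p\|\le\tfrac12\|h\|\|x\| .
\]
In both cases the $x$-part of the sum has norm at least $\frac{\sqrt3}2\|h\|\ge1/12$.

\emph{Case 2: all $p_k<1/8$.} Then each $a_j$ lies in $(-2,2)$, where $c_j=0$, or exceeds $4$, where $c_j=1$. Since $\Phi'\ge1/8$ on $[-2,2]$, every $j\in[K]$ with $c_j=0$ satisfies $c_{j+1}+c_{j-1}\pi(b_j)<1$. Let $k$ be the first index with $c_k=0$. We have $k\le K$ because $a_K<2$. It follows that $c_j=1$ for $j<k$, that $c_j=0$ for $j\ge k$, and that $b_k<1/2$.

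The $k$-th term of the maximum is at least $3-1.16$, and the others are at most $1.16$. So the $u$-part of the subgradient is $\nabla_uH-240\mu_k$. As $\sum_jb_j^2\le1.21$, at most $19$ indices have $b_j>1/4$. With $\pi'\le6$, this gives $\|\nabla_uH\|\le1.1\cdot6\sqrt{19}<29$.

Consider the direction $e=\nu_k/\|\nu_k\|-u$. It has norm at most $2$, and a nonpositive inner product with every normal vector of the unit ball at $u$. Also $\ip{\mu_k}e\ge0.9-0.5-0.12>1/4$. The $u$-part of the sum therefore has inner product at most $58-60=-2$ with $e$, so its norm is at least $1$.
\end{proof}

From now on, probabilities are over the instance, the records and the coins of the method. For a query $w_t=(x_t,u_t)$, we write $a_k(w_t)$ and $b_k(w_t)$ for the quantities above. If the method is undefined on some responses, we extend it arbitrarily. Let
\[
\tau_k=\min\{t\le Q:\ b_k(w_t)>1/4\},
\]
with $\tau_k=\infty$ if there is no such query.

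\begin{lemma}\label{lem:gates}
For every $k\in[K]$, $\Prob(\tau_k<\infty)\ge1/2$.
\end{lemma}
\begin{proof}
\emph{Normalization.} On $\mathcal E$, the loss $f(\sqrt K\,\cdot\,;z)/(C_1K)$ on $\cW/\sqrt K$ satisfies both assumptions with $G=\rho=\Delta=1$. We run the method on this loss and express its queries in the original scale. Normalization divides $\cG_F$, defined with $\rho=C_1$, by $C_1\sqrt K$. Let $F$ be the risk, $F_P$ or $F_S$, for which the method is accurate. For each instance in $\mathcal E$ we then have
\begin{equation}\label{eq:acc}
\E\|\cG_F(w_Q)\|\le C_1\sqrt K\gamma\le1/96 .
\end{equation}

\emph{$F$ is close to $F_0$.} Fix an instance in $\mathcal E$ and let $\Gamma=\sup_{\cW}|F-F_0|$. We have
\[
|f(w;z)-F_0(w)|\le240\Big(\max_k|\ip{\xi^k}u|+\sum_k(\|\xi^k\|-2\sqrt K)_+\Big).
\]
Gaussian concentration bounds the mean of the sum by $Kse^{-D/2}\le s$. For $F=F_P$, this gives $\Gamma\le240s(\sqrt{2\log2K}+1)$.

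For $F=F_S$, note that $\sup_{\|u\|\le1}\frac1n\sum_i\max_k|\ip{\xi_i^k}u|$ is the largest norm among the $(2K)^n$ vectors $\frac1n\sum_i\pm\xi_i^{k_i}$. Each has law $\cN(0,s^2I_D/n)$, so this largest norm has mean at most $\frac s{\sqrt n}(\sqrt D+\sqrt{2n\log2K})$. Hence
\[
\E\Gamma\le240\big(\sqrt{K/n}+s\sqrt{2\log2K}+s\big).
\]
In both cases, if $C'$ is large, then $\sqrt{8C_1\Gamma}\le1/24$ with probability at least $7/8$.

\emph{The output reaches the last stage.} Let $w$ satisfy $|a_K(w)|<1$, and let $\hat w$ and $\hat w_0$ be its proximal points for $F$ and $F_0$. If $\|\cG_{F_0}(w)\|<1/12$, then $\|w-\hat w_0\|<1/24$ and $a_K(\hat w_0)<2$, which contradicts Lemma~\ref{lem:slope} at $\hat w_0$. So $\|\cG_{F_0}(w)\|\ge1/12$.

Both proximal objectives are $C_1$-strongly convex, and they differ by at most $\Gamma$. Adding their growth inequalities gives $C_1\|\hat w-\hat w_0\|^2\le2\Gamma$. Therefore $\|\cG_F(w)\|\ge1/12-\sqrt{8C_1\Gamma}$. By \eqref{eq:acc} and Markov's inequality,
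\begin{equation}\label{eq:reach}
\Prob(|a_K(w_Q)|<1)\le\tfrac1{16}+\tfrac18+\tfrac14=\tfrac7{16}.
\end{equation}

\emph{No stage can be skipped.} Consider a second run, with the same records and coins, in which $v_k,\dots,v_K$ are replaced by $0$ in the loss. Its queries $(x_t',u_t')$ are independent of these vectors. Thus, except with probability $2QKe^{-D/(288K)}\le1/16$, we have $|\ip{v_j}{x_t'}|<1$ for all $t$ and all $j\ge k$.

At a point where $b_k\le1/4$ and $|a_j|<1$ for all $j\ge k$, the two losses give identical responses. Indeed, for $j\ge k$, the quantities $(-1-a_j)_+^2$, $\psi(a_j)$, $c_j$ and $c_{j+1}+c_{j-1}\pi(b_j)$ all vanish there together with their gradients. So if $\tau_k=\infty$ and the exceptional event does not occur, the two runs coincide by induction on $t$, and $|a_K(w_Q)|<1$. Together with \eqref{eq:reach}, this proves the lemma.
\end{proof}

\begin{proof}[Main Proof of Theorem~\ref{thm:lower}]
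Let $\hat u_k=u_{\tau_k}$ if $\tau_k<\infty$, and $\hat u_k=0$ otherwise. Define the score of record $i$ as
\[
X_i=\sum_{k=1}^K\ip{\hat u_k}{\xi_i^k}.
\]

\emph{Accuracy makes the total score large.} The Gaussian vector $\zeta_k-\kappa^2\nu_k$ is uncorrelated with $\mu_k$. It is therefore independent of the run in which $\nu_k$ is replaced by $0$ in the loss and the records are unchanged. That run makes the same queries as the real one up to and including time $\tau_k$, because $\pi=\pi'=0$ on $(-\infty,1/4]$. So $\hat u_k$ is one of $Q+1$ vectors of norm at most $1$ that are independent of $\zeta_k-\kappa^2\nu_k$. The Gaussian maximal inequality and Lemma~\ref{lem:gates} give
\[
\E\ip{\hat u_k}{\zeta_k}=\kappa^2\E\ip{\hat u_k}{\nu_k}+\E\ip{\hat u_k}{\zeta_k-\kappa^2\nu_k}\ge\frac{\kappa^2}8-2\kappa\sqrt{\frac{\log(Q+1)}D}\ge\frac{\kappa^2}{16}.
\]
Next, the centered Gaussian vector $s^{-2}\sum_i\xi_i^k-D\kappa^{-2}\zeta_k$ is uncorrelated with every record and with all $\nu_j,v_j$. These variables and the coins determine $\hat u_k$, so the vector is independent of $\hat u_k$. As $s^2D=K$,
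\begin{equation}\label{eq:large}
\sum_{i=1}^n\E X_i=\frac K{\kappa^2}\sum_{k=1}^K\E\ip{\hat u_k}{\zeta_k}\ge\frac{K^2}{16}.
\end{equation}

\emph{Privacy makes each score small.} Replace record $i$ by an independent draw from $P$, let $\hat u_k'$ be the resulting vectors, and put $X_i'=\sum_k\ip{\hat u_k'}{\xi_i^k}$. Given the instance and this run, $X_i'$ is a centered Gaussian with variance at most $s^2K$. Both $|X_i|$ and $|X_i'|$ are at most $B=\sum_k\|\xi_i^k\|$. The variable $B$ is independent of $\mathcal E$, and $\E B\le K^{3/2}$.

Condition on an instance in $\mathcal E$ and on both datasets. Then $X_i$ and $X_i'$ are the same function applied to the query sequences on two neighbors. Apply \eqref{eq:dp} to the positive and negative parts, and then average:
\[
\E[X_i\mathbf 1_{\mathcal E}]\le\E[X_i'\mathbf 1_{\mathcal E}]+(e^\epsilon-1)\E|X_i'|+2\delta\,\E B\le2\epsilon s\sqrt K+2\delta K^{3/2}.
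\]
Also $\E[X_i\mathbf 1_{\mathcal E^c}]\le\Prob(\mathcal E^c)K^{3/2}$. Since $\delta$ and $\Prob(\mathcal E^c)$ are at most $\epsilon/D$, and $K\le D$, we obtain $\E X_i\le5\epsilon K/\sqrt D$. Comparing with \eqref{eq:large},
\[
n\ge\frac{K\sqrt D}{80\epsilon}=\Omega\Big(\frac{\sqrt d}{\epsilon\gamma^2}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
Write $h_{\cK}(\theta)=\max_{p\in\cK}\ip\theta p$ for the support function. By \eqref{eq:K},
\begin{equation}\label{eq:supp}
h_{\cK(q)}(\theta)=\frac1m\sum_{i=1}^m\varphi(\ip\theta{q(z_i)}),\qquad \varphi(a)=e^\epsilon a_+-e^{-\epsilon}a_- .
\end{equation}
Let $\cK^{(i)}(q)$ be the set \eqref{eq:K} with the $i$-th summand deleted and the factor $1/m$ retained. We begin with four auxiliary lemmas.

\begin{lemma}[Sensitivity]\label{lem:sens}
For all $q$, $y$ and $i$, we have $\|\Pi_{\cK(q)}(y)-\Pi_{\cK^{(i)}(q)}(y)\|\le e^\epsilon/m$.
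\end{lemma}
\begin{proof}
Call the two projections $p$ and $p_0$. We have $\cK(q)=\cK^{(i)}(q)+I$ for a segment $I$ whose points have norm at most $e^\epsilon/m$. Choose $e\in I$ with $p-e\in\cK^{(i)}(q)$. Then also $p_0+e\in\cK(q)$. The two projection inequalities are
\[
\ip{y-p}{p_0+e-p}\le0,\qquad \ip{y-p_0}{p-e-p_0}\le0 .
\]
Adding them gives $\|p-p_0\|^2\le\ip{p-p_0}e$.
\end{proof}

\begin{lemma}[Privacy]\label{lem:priv}
At most $W$ reserve records are used, and the interaction is $(\epsilon,\delta_0)$-DP.
\end{lemma}
\begin{proof}
One query uses at most $1+\frac32\cdot2^L\le3T$ records, so line 1 of Algorithm~\ref{alg:oracle} keeps the total at most $W$. Condition on the analyst's coins and on the levels $J_1,\dots,J_T$, which are independent of the data. This fixes the size and position of every batch.

Suppose the neighbors differ in a reserve record. It enters at most one call, through a mean of sensitivity $2/b$ with noise of variance $\sigma^2/b^2$. Everything afterwards is post-processing. Lemma~\ref{lem:gauss} applies because $2/\sigma^2=\omega$.

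Suppose they differ in a pool record. Condition also on the noise vectors $\xi$. Given the earlier outputs of Estimate, $q$ and $y$ are the same on both datasets. By Lemma~\ref{lem:sens}, the projection has sensitivity at most $2e^\epsilon/m\le6/m$. A call with batch size $b$ thus contributes at most $18bd/m^2$ to the sum in Lemma~\ref{lem:gauss}. The total is at most $18Wd/m^2\le\omega$.
\end{proof}

\begin{lemma}[The set nearly contains the population mean]\label{lem:contain}
If the pool is i.i.d.\ from $P$ and $q$ is an $(\epsilon,\delta_0)$-DP function of it, then
\[
\E\operatorname{dist}(\mu(q),\cK(q))^2\le\frac{11}m+4\delta_0 .
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu(q)$, $\theta=\mu-\Pi_{\cK(q)}(\mu)$ and $\theta_i(q)=\mu-\Pi_{\cK^{(i)}(q)}(\mu)$. The vector $\theta_i(q)$ depends on $z_i$ only through $q$. Taking all weights equal to $1$ shows that $\|\theta_i(q)\|\le2$, and Lemma~\ref{lem:sens} gives $\|\theta-\theta_i(q)\|\le e^\epsilon/m$.

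The projection of $\mu$ maximizes $\ip\theta\cdot$ over $\cK(q)$, so $\|\theta\|^2=\ip\theta\mu-h_{\cK(q)}(\theta)$. Since $\varphi$ is $e^\epsilon$-Lipschitz, \eqref{eq:supp} yields
\begin{equation}\label{eq:loo}
\|\theta\|^2\le\frac1m\sum_{i=1}^m\Big(\ip{\theta_i(q)}{\mu(q)}-\varphi\big(\ip{\theta_i(q)}{q(z_i)}\big)\Big)+\frac{e^\epsilon+e^{2\epsilon}}m .
\end{equation}

Fix $i$, and let $q'$ be the query produced when $z_i$ is replaced by an independent copy. Put $Y=\ip{\theta_i(q)}{q(z_i)}$ and $Y'=\ip{\theta_i(q')}{q'(z_i)}$. Given both pools, these are the same $[-2,2]$-valued function applied to $q$ and $q'$. By \eqref{eq:dp},
\[
\E Y'_+\le e^\epsilon\E Y_++2\delta_0,\qquad \E Y_-\le e^\epsilon\E Y'_-+2\delta_0 .
\]
Hence $\E\varphi(Y)\ge\E Y'-4\delta_0$. Moreover, $z_i$ is independent of $q'$ and the other pool records, so
\[
\E Y'=\E\ip{\theta_i(q')}{\mu(q')}=\E\ip{\theta_i(q)}{\mu(q)}.
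\]
Each summand in \eqref{eq:loo} therefore has mean at most $4\delta_0$. Finally, $e+e^2<11$.
\end{proof}

\begin{lemma}[Accuracy of one call]\label{lem:call}
Fix the pool and $q$, and let $\bar\mu=\Pi_{\cK(q)}(\mu(q))$. Over a fresh batch and the noise,
\[
\E\|\mathrm{Estimate}(q,b)-\bar\mu\|^2\le\Lambda/b,\qquad \Lambda:=14\sqrt\ell .
\]
\end{lemma}
\begin{proof}
Let $\mu=\mu(q)$ and $p=\Pi_{\cK(q)}(y)$. Adding the projection inequalities for $y$ and $\mu$ gives $\|p-\bar\mu\|^2\le\ip{y-\mu}{p-\bar\mu}$. Substituting $y=\bar y+\xi$ and using Young's inequality,
\[
\|p-\bar\mu\|^2\le\|\bar y-\mu\|^2+2\ip\xi{p-\bar\mu}.
\]
The first term has mean at most $1/b$. For the second, $\E\ip\xi{\bar\mu}=0$, and \eqref{eq:supp} gives
\[
\E\ip\xi p\le\E h_{\cK(q)}(\xi)\le\frac{e^\epsilon-e^{-\epsilon}}{\sqrt{2\pi}}\cdot\frac\sigma b\le\frac{\epsilon\sigma}b=\frac{\sqrt{32\ell}}b .
\]
The independent noise $\xi'$ adds $1/b$. Since $\ell\ge1$, we have $2+2\sqrt{32\ell}\le\Lambda$.
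\end{proof}

\begin{proof}[Main Proof of Theorem~\ref{thm:oracle}]
Lemma~\ref{lem:priv} gives privacy and the number of records. Call step $t$ \emph{live} if it passes line 1 of Algorithm~\ref{alg:oracle}. This event belongs to $\cF_t$.

Let $U=\frac1T\sum_{t\le T}2^{J_t}\mathbf 1\{J_t\le L\}$. It is a sum of independent $[0,1]$-valued variables and has mean $L$, so $\E2^U\le e^L$. At most $T+\frac32TU$ records are used in total. A step can therefore fail to be live only if $U>6(L+1)$, which has probability at most $e^L2^{-6(L+1)}\le1/T$.

Condition on $\cF_t$ and suppose step $t$ is live. The unused reserve records are still i.i.d.\ from $P$. Let $\bar\mu=\Pi_{\cK(q_t)}(\mu(q_t))$, so that $\|\bar\mu\|\le3$, and let $E_j$ denote an output of Estimate$(q_t,2^j)$. By Lemma~\ref{lem:call}, $\E\|E_j-E_{j-1}\|^2\le6\Lambda2^{-j}$. Thus
\[
\E[\|A_t\|^2\mid\cF_t]\le3\Big(9+\Lambda+\sum_{j=1}^L2^{-j}4^j\cdot6\Lambda2^{-j}\Big)\le300\sqrt\ell\,(L+1).
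\]
The mean telescopes to $\E[A_t\mid\cF_t]=\E[E_L\mid\cF_t]$. By Jensen's inequality, its squared distance from $\bar\mu$ is at most $\Lambda2^{-L}\le2\Lambda/T$.

If the step is not live, then $A_t=0$ and the bias is at most $1$. By Lemma~\ref{lem:priv}, $q_t$ is an $(\epsilon,\delta_0)$-DP function of the pool, where we regard the reserve as internal randomness. Lemma~\ref{lem:contain} now gives
\[
\E\big\|\E[A_t\mid\cF_t]-\mu(q_t)\big\|^2\le\frac{4\Lambda}T+2\Big(\frac{11}m+4\delta_0\Big)+\frac1T\le\frac{82\sqrt\ell}T .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gold}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iterates are functions of the oracle's answers, so they are private. Theorem~\ref{thm:oracle} supplies the hypotheses of Lemma~\ref{lem:sgd} for $F_P$. Therefore
\[
\E\|\cG_{F_P}(w^{\rm priv})\|^2\le8G\sqrt{\frac{300\rho\Delta\sqrt\ell\,(L+1)}T}+\frac{328\,G^2\sqrt\ell}T .
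\]
Both $\ell$ and $L$ are $O(\log(T/\delta))$, so the right side is at most $\gamma^2$ for some $T=\tilde O(G^2\rho\Delta/\gamma^4+G^2/\gamma^2)$. Substituting this $T$ into $n=\tilde O(T+\sqrt{Td}/\epsilon)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gold}]
We follow the online-to-nonconvex conversion of \citet{cmo23}. Let $a=r/2$ and $F^a(y)=\E F_P(y+ae)$, with $e$ uniform in the unit ball. By Rademacher's and Fubini's theorems, $F^a$ is continuously differentiable and
\[
\nabla F^a(y)=\E_{e,z}\nabla f(y+ae;z)\in\partial_aF_P(y),
\]
where a gradient that does not exist is read as $0$.

Run $T=BM$ steps, in $B$ blocks of length $M$. At step $t$, set $w_{t+1}=w_t+h_t$, draw $y_t$ uniformly from the segment $[w_t,w_{t+1}]$, draw a fresh $e_t$, and let $A_t=\text{PoolProject}(\nabla f(y_t+ae_t;\cdot))$. The increment $h_t$ is $0$ at the start of each block. Within a block, $h_{t+1}$ is the projection of $h_t-\frac R{\sqrt{VM}}A_t$ onto the ball of radius $R=a/M$. Output the first point of a uniformly chosen block. Privacy follows from Theorem~\ref{thm:oracle}.

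Fix a block, and let $\bar g$ be the average of $\nabla F^a(y_t)$ over it. Every $y_t$ is within distance $a$ of the block's first point, so $\bar g$ lies in $\partial_rF_P$ at that point. Let $h=-R\bar g/\|\bar g\|$, or $h=0$ if $\bar g=0$. The regret bound of online gradient descent gives $\E\sum_t\ip{A_t}{h_t-h}\le R\sqrt{VM}$.

Conditioning just before $e_t$ is drawn, write $A_t-\nabla F^a(y_t)$ as a martingale difference plus a bias. By Theorem~\ref{thm:oracle} and Jensen's inequality, their second moments are at most $V$ and $\beta^2$. The expected change of $F^a$ over the block is therefore
\[
\E\sum_t\ip{\nabla F^a(y_t)}{h_t}\le-a\,\E\|\bar g\|+2R\sqrt{VM}+2a\beta .
\]
Sum over the blocks and use $F^a(w_1)-\inf F^a\le1+a$. The average of $\E\|\bar g\|$ is at most $\frac3{rB}+2\sqrt{V/M}+2\beta$. This is at most $\gamma$ for $B=\lceil9/(r\gamma)\rceil$ and some $M=\tilde O(\gamma^{-2})$. Hence $T=\tilde O(1/(r\gamma^3))$, and Theorem~\ref{thm:oracle} gives the sample size.
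\end{proof}

\end{document}
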